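# Neural Functionals Need One Output Neuron per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study neural functionals that output weights, such as those that edit implicit neural representations. Suppose that every desired output function is exactly representable by a deep sine or tanh network with width $n$ and $P$ parameters. How wide must the emitted network be? We show that, for continuous functionals with bounded output weights, the answer is $(1+o(1))P$ neurons per layer. The cause is neuron permutation symmetry, whose topological effect accumulates from layer to layer. For tanh networks, width $(1-o(1))n^2$ remains necessary with no bound on the weights. The obstruction occurs in editing tasks on arbitrarily small balls of generic weights. For these tasks, the best mean squared error of a $\Lambda$-Lipschitz functional with $s$ spare neurons is $\Theta(\Lambda^{-(s+1)})$, until $s$ reaches about $P/2$. We also determine, up to constant factors, the size of the output ensembles and equivariant outputs that universality requires.

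## 1 Introduction

Many applications of weight-space learning require a model that produces the weights of another network. Zhou et al. [25] built permutation equivariant *neural functional networks* (NFNs) and used them to edit SIRENs [19]. Their editor reads the weights that encode an image and returns weights, in the same architecture, that encode a modified image. This raises a basic design question: which output architecture allows a functional to carry out every edit?

Clearly the edited function must fit in the output architecture. We assume that it does, so that every target is exactly a network of width $n$. It may then seem that an expressive enough functional could simply emit that network.

Permutation symmetry prevents this. As the input moves around a loop, two neurons of the target can trade places. A continuous functional must return to the weights it started from, so it needs a spare neuron to undo the exchange. Higher-dimensional families of targets need more spare neurons. In a deep network, permuting one layer also permutes the coordinates in which the next layer's neurons are written. We show that this coupling makes the obstructions of all layers add up, and that a single output layer must absorb the total.

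The result is a sharp law. The output width needed to handle all targets is asymptotically equal to their *parameter count* $P$. It is quadratic in the width and linear in the depth of the targets, even for one-dimensional inputs. The lower bound holds for every continuous functional with bounded outputs, whatever its size or symmetry, and NFNs attain the upper bound on editing tasks. We also prove a quadratic lower bound without the boundedness assumption, and we quantify the effect on mean squared error.

**Relation to existing universality results.** Dayan et al. [6] showed that weight-space networks are not universal for function-space operators in a fixed architecture, and that they become universal in a sufficiently large one. They proposed outputting ensembles as a remedy. We determine how large the output must be when all targets already fit in the original architecture. For the question of editing within one architecture, our lower bounds hold even under their general position assumption.

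## 2 The output width of a neural functional

Table 1 summarizes the bounds. We fix notation, and then treat bounded and unbounded output weights in turn.

**Table 1.** Output size needed for targets with $L$ layers, width $n$ and $P\approx(L-2)n^2$ parameters. Factors $1+o(1)$ as $n\to\infty$ are omitted. The last two rows assume $L\ge4$.

| Output format | Quantity | Necessary | Sufficient |
|---|---|---|---|
| One network | width | $P$ | $P$ |
| One tanh network, unbounded weights | width | $n^2$ | $P$ |
| Ensemble of width-$n$ networks | members | $(L-3)n^2$ | $P$ |
| Equivariant, on all inputs | neurons per input neuron | $(L-3)n^2/2$ | $P$ |

### 2.1 Preliminaries

Fix an input dimension $d$, a depth $L\ge3$ and an activation $\varphi\in\{\sin,\tanh\}$. Weights $U=(W,v)$ define
$$h^{(1)}=W^{(1)}x+v^{(1)},\qquad h^{(i+1)}=W^{(i+1)}\varphi(h^{(i)})+v^{(i+1)},$$
and a scalar function $f_U=h^{(L)}$ on $X=[-1,1]^d$. Let $\mathcal U_m$ be the weight space with all hidden widths equal to $m$. Let $\mathcal U_m(R)$ be its subset with entries in $[-R,R]$.

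Targets have width $n\ge5$. We write
$$\mathcal F(R)=\{f_U:U\in\mathcal U_n(R)\},\qquad P=\dim\mathcal U_n=(L-2)n(n+1)+n(d+2)+1.$$
Throughout, $p$ is the largest prime not exceeding $n-2$, and
$$D_*=(L-2)\,p(p-1).$$
Put $\nu=1$ for tanh and $\nu=2$ for sine.

A **task** is a continuous map $g:K\to\mathcal F(R)$ on a compact metric space $K$. There are two main examples.

- In an **editing task**, $K\subset\mathcal U_n$ and $g(U)=Tf_U$ for a continuous operator $T$ on $C(X)$.
- In the **reconstruction task**, $K=\mathcal F(R)$ and $g$ is the identity. This is the problem faced by a hypernetwork that maps a signal to weights.

Width $m$ **solves** a task if there is an $R'$ such that, for every $\varepsilon>0$, some continuous $\Phi:K\to\mathcal U_m(R')$ satisfies
$$\sup_{z\in K}\|f_{\Phi(z)}-g(z)\|_\infty<\varepsilon.$$
Networks with bounded weights form a compact subset of $C(X)$. The definition is therefore unchanged if we use the $L^2$ norm of the uniform measure on $X$, which we denote by $\|\cdot\|$. Let $m^*$ be the least width that solves every task.

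### 2.2 One neuron per parameter

**Theorem 1.** *We have*
$$n+D_*\;\le\;m^*\;\le\;\nu n+P,$$
*and the lower bound holds already for reconstruction of $\mathcal F(1)$. In particular, for fixed $d$,*
$$m^*=(1+o(1))P\quad\text{as }n\to\infty,\text{ uniformly in }L\ge3.$$

*Proof (sketch).* An accurate output must contain an approximate copy of each target neuron. The ways of distributing $n$ neurons over $m$ output slots form a space of dimension $m-n$. We construct a family of targets whose last hidden layer cannot be distributed continuously unless this dimension is at least $D_*$. Conversely, the same spaces are highly connected, which lets us assign slots over any family of dimension $P$. See Appendices A–D for the full proof. The last claim follows from the prime number theorem. ∎

For example, a grayscale SIREN with $d=2$ and two hidden layers of 32 neurons has $P=1185$ and $844\le m^*\le1249$.

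On editing tasks, NFNs attain the upper bound. Our solution is a continuous function of $f_U$, and invariant NFNs approximate every such function uniformly on compact sets of weights [6].

### 2.3 Unbounded output weights

With very large weights, tanh neurons can imitate steps, products and derivatives. An accurate output then need not be close to any exact representation of its target. This freedom does not remove the quadratic cost.

**Theorem 2.** *Let $\varphi=\tanh$ and $m<n+(n-1)(p-1)$. There is an $\varepsilon>0$ such that every continuous $\Phi:\mathcal F(1)\to\mathcal U_m$ satisfies $\|f_{\Phi(g)}-g\|_\infty\ge\varepsilon$ for some $g$.*

For two hidden layers, the threshold is therefore $(1+o(1))P$ with no restriction on the weights.

*Proof (sketch).* We replace diverging weights by formal asymptotic series. Counting the nesting depth of exponentials in their coefficients shows that the target's second layer still appears in the output's second layer. See Appendix E for the full proof. ∎

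## 3 Weight-space editing

An editor sees a set of weights, and so it receives an ordering of the input's neurons. We now show that this does not avoid the obstruction. Following [6], weights are in *general position* if the biases within each hidden layer are distinct.

### 3.1 Editing with spare neurons

Editors are trained by mean squared error [25]. For an editing task on a ball $K$, define
$$\mathcal E(s,\Lambda)=\inf_\Phi\;\mathbb E_{U\sim\mathrm{Unif}(K)}\|f_{\Phi(U)}-Tf_U\|^2,$$
where $\Phi$ ranges over the $\Lambda$-Lipschitz maps $K\to\mathcal U_{n+s}(R)$.

**Theorem 3.** *Let $D=\min\{D_*,\lfloor(P-1)/2\rfloor\}$. Every nonempty open subset of $\mathcal U_n$ contains a closed ball $K$ in general position for which some continuous $T:C(X)\to\mathcal F(1)$ has the following properties, for each $R\ge1$.*

1. *If $0\le s<D$, width $n+s$ does not solve the editing task, and $\mathcal E(s,\Lambda)=\Theta(\Lambda^{-(s+1)})$ as $\Lambda\to\infty$.*
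2. *If $s\ge D$, a Lipschitz functional with values in $\mathcal U_{n+s}(1)$ performs the edit exactly.*

The implied constants may depend on everything except $\Lambda$. Thus editing in place has error of order $1/\Lambda$, and each spare neuron gains one power of $\Lambda$. For tanh, the same construction gives editing tasks that require width $n+\min\{(n-1)(p-1),\lfloor(P-1)/2\rfloor\}$ even with unbounded weights.

*Proof (sketch).* The inputs on which an editor fails must meet every small translate of an $(s+1)$-dimensional complex. Conversely, failure can be confined to a neighborhood of a set of codimension $s+1$. Appendix F proves this and the two propositions below. ∎

### 3.2 Ensembles

The remedy in [6] is to output several networks and ensemble them. We consider $k$ networks of width $n$ whose functions are averaged, and define solving a task as before.

**Proposition 4.** *For $L\ge4$, the least ensemble size that solves every task lies between $(L-3)p(p-1)+1$ and $P+1$.*

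### 3.3 Equivariant outputs

An equivariant NFN with $k^2$ output channels can emit a network of width $kn$. Its hidden neurons are indexed by $[n]\times[k]$, and permutations act on the first index. In general position, an equivariant map can number these neurons by sorting the input biases. Then $k=\lceil(\nu n+P)/n\rceil$ suffices by Theorem 1. Without general position, equivariance costs a further factor of order $n$.

**Proposition 5.** *Let $L\ge4$. The least $k$ for which continuous equivariant functionals solve every editing task on $\mathcal U_n(1)$ satisfies*
$$n+\min\{D_*,\lfloor(L-3)n^2/2\rfloor\}\;\le\;k\;\le\;\nu n+P.$$

## 4 Related work

Equivariant weight-space architectures were introduced in [15, 25], and their qualitative expressive power was characterized in [6]. Continuous parameter selection is a classical theme in approximation theory [8], and it also arises for hypernetworks [11]. Best approximation by networks is discontinuous [13], and the realization map has no stable inverse [17]. Recently, Dayan et al. [7] gave a compression problem with no continuous choice of an optimal student. We consider exactly representable targets, allow the output to be wider, and locate the width at which the obstruction ends.

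Related discontinuities occur in set prediction [24] and in canonicalization [10]. Şimşek et al. [18] showed that one extra neuron connects permuted minima, which is the one-dimensional case of the slot argument used here. The idea of deriving computational lower bounds from the covering spaces of unordered configurations is due to Smale [20].

Our slot spaces are the complexes $\mathrm{Hom}(K_n,K_m)$ of Babson and Kozlov [3]. Martinez-Figueroa [14] used their dimension to bound equivariant covering numbers, and Lemma C.3 uses the same argument. The underlying fact about configuration spaces is due to Cohen [5]; see also [4]. Identifiability of tanh networks is known [21, 22], and we include a short proof from Ax's theorem [2] that also covers sine. The use of transseries to constrain asymptotic expansions follows [9]. The main new steps are the accumulation of the obstruction through depth, the matching construction for all deep targets, and the analysis of diverging weights.

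## 5 Conclusion

An architecture that represents every target need not be one in which a functional can produce every target. For deep sine and tanh networks, continuous generation with bounded weights takes asymptotically one neuron per layer for each parameter of the target. A few spare neurons already improve the rate of average error, but uniform accuracy requires the full width.

**Limitations and future work.** Our hard operators are constructed for the proof, and we make no claim about particular edits such as dilation. The error constants are not explicit. For editing with inputs in $\mathcal U_n$, a factor of two separates our worst-case bounds. With unbounded weights, we do not settle the dependence on depth or the sine case. Deep ReLU networks also remain open, since their neurons satisfy additional identities.

# Appendix

## A Recovering neurons from functions

### A.1 Linear independence

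We use two facts.

**Ax's theorem** [2, Theorem 3]. Consider a field of characteristic zero with a set of derivations whose common constants form the field $C$. Suppose that $z_a\neq0$ and $\partial z_a=z_a\,\partial y_a$ for all these derivations, and that $y_1,\dots,y_N$ are $\mathbb Q$-linearly independent modulo $C$. Then $\operatorname{trdeg}_CC(y,z)\ge N+\operatorname{rank}(\partial y_a)$.

**Pole fact** (compare [21]). Let the pairs $(\alpha_k,c_k)\in(\mathbb R^N\setminus0)\times\mathbb R$ be distinct up to sign, and let $Q_k$ be polynomials. If $\sum_kQ_k(\tanh(\alpha_k\cdot y+c_k))$ extends to an entire function of $y$, then every $Q_k$ is constant.

To see this, restrict to a generic real line and change signs, obtaining distinct pairs $(a_k,c_k)$ with $a_k>0$. Among the nonconstant $Q_k$, choose one with the largest $a_k$. Its term has a pole at $(\mathrm i\pi/2-c_k)/a_k$. The poles of any other term are farther from the real axis or have a different real part, so this pole does not cancel.

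We identify a neuron with its preactivation $h$.

- For tanh, put $h^\circ=h$ and $\Theta=\{0\}$.
- For sine, put $h^\circ=h-\mathbb E_Xh$ and $\Theta=\{0,\pi/2\}$.

Thus $|\Theta|=\nu$. The **class** of $h$ is $c=\{\pm h^\circ\}$, and $h_c$ denotes one of these two functions. The distance between classes is $\min_\pm\|h_c\pm h_{c'}\|$. If $h$ is nonconstant, then $\varphi(h)$ is a nonzero combination of the functions $\varphi(h_c+\theta)$, $\theta\in\Theta$, with coefficients in $[-1,1]$.

**Lemma A.1.** *The function $1$ and the functions $\varphi(h_c+\theta)$, over all nonconstant neuron classes $c$ and all $\theta\in\Theta$, are linearly independent.*

*Proof.* A relation involves finitely many networks. Their neurons and the coordinates $x_1,\dots,x_d$ generate a free abelian group modulo constants. Choose a basis $y_1,\dots,y_N$ consisting of integer combinations of these functions. Put $z_a=e^{y_a}$ for tanh and $z_a=e^{\mathrm iy_a}$ for sine.

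Every neuron has the form $\alpha\cdot y+\text{const}$ with $\alpha\in\mathbb Z^N$, so every activation lies in $\mathbb C(z)$. Hence every neuron, and every $y_a$, lies in $\mathbb C(x,z)$. The Jacobian of $y$ has rank $d$. Ax's theorem, applied to meromorphic germs at the origin, gives $\operatorname{trdeg}\mathbb C(x,z)\ge N+d$. So the $z_a$ are algebraically independent.

The relation therefore remains true when $y$ is replaced by a free variable in $\mathbb R^N$. It is then trivial, by the pole fact for tanh and by independence of distinct characters for sine. ∎

### A.2 Essential neurons

By Lemma A.1, each $g\in\mathcal F(R)$ has a unique expansion in these functions. Let $S_{L-1}(g)$ be the set of classes that occur in it. For $i\ge2$, let $S_{i-1}(g)$ be the set of classes that occur in the expansions of the $h_c$ with $c\in S_i(g)$. We call these classes **essential**.

Downward induction shows that every depth-$L$ network realizing $g$ has, in layer $i$, a neuron of each class in $S_i(g)$. In particular, these expansions exist and $|S_i(g)|\le n$.

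The neurons $h_c+\theta$, with $c\in S_i(g)$ and $\theta\in\Theta$, form the **reduced network** of $g$. Its weights are the expansion coefficients, which arise by collecting terms in a realization from $\mathcal U_n(R)$. After padding with zero neurons, it lies in $\mathcal U_{\nu n}(R_1)$ for some $R_1$ independent of $g$.

Call weights **generic** if $W^{(2)},\dots,W^{(L)}$ have no zero entry and, for each $i<L$, the rows of $W^{(i)}$ are nonzero and distinct up to sign. This is an open and dense condition, for any hidden widths.

**Lemma A.2.** *If $U$ is generic, the neurons in each hidden layer have distinct nonconstant classes, and all are essential. The map $U'\mapsto f_{U'}$ is injective near $U$.*

*Proof.* Upward induction with Lemma A.1 shows that the classes are distinct and nonconstant. Since the outgoing weights are nonzero, downward induction shows that they are essential.

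Let $U'$ and $U''$ be close to $U$ and realize the same function. They have the same classes in each layer. By continuity, corresponding neurons satisfy $h_k'^{\circ}=h_k''^{\circ}$. For sine, this leaves $h_k''=h_k'+c_k$ with $c_k$ small. Comparing expansions in the next layer gives $W'_{jk}\sin h_k'=W''_{jk}\sin(h_k'+c_k)$, so $c_k=0$. In both cases all neurons agree, and Lemma A.1 shows that the weights agree. ∎

**Lemma A.3.** *Fix $m$, $R'$ and $\delta>0$. For each $g\in\mathcal F(R)$ there is an $\varepsilon>0$ with the following property. If $U'\in\mathcal U_m(R')$ and $\|f_{U'}-g\|<\varepsilon$, then each class in $S_i(g)$ is at distance less than $\delta$ from a neuron in layer $i$ of $U'$. One $\varepsilon$ works for all $g=f_U$ with $U$ in a compact set of generic weights.*

*Proof.* Otherwise, take counterexamples with $\varepsilon\to0$ and pass to convergent subsequences of $U'$ and, in the second case, of $U$. Neuron classes depend continuously on the weights. The limit is an exact realization that omits an essential class, where in the second case we use Lemma A.2. This is impossible. ∎

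## B Slot spaces

Let $\mathcal N$ be a finite set of labels. A **slot matrix** is a nonnegative $m\times\mathcal N$ matrix $M$ with at most one nonzero entry in each row. Slot $j$ **holds** label $\ell$ if $M_{j\ell}>0$. The next lemma is a mild variant of the connectivity of $\mathrm{Hom}(K_n,K_m)$ [3].

**Lemma B.1.** *Let $G_1,\dots,G_r\subset\mathcal N$ be disjoint and nonempty, with $r\le m$. The space of slot matrices that hold a label from every $G_a$ is $(m-r-1)$-connected.*

*Proof.* The space is contractible if $r=0$ and nonempty if $r=m$. For $m>r\ge1$, we induct on $m$.

The last row ranges over a star $\Sigma$, which has one open ray $\Sigma_\ell$ for each label. Let $F$ be the space in question for $m-1$ slots. For $\ell\in G_a$, let $F_\ell\supset F$ be the same space with the requirement $G_a$ dropped. Our space is the union of the open sets
$$O_\ell=(F\times\Sigma)\cup(F_\ell\times\Sigma_\ell).$$
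Sliding the last row along the star to the unit vector $e_\ell$ deformation retracts $O_\ell$ onto $F_\ell\times\{e_\ell\}$. So $O_\ell$ is $(m-r-1)$-connected. Any two of these sets meet in $F\times\Sigma$, which is $(m-r-2)$-connected. A union of two $k$-connected open sets with $(k-1)$-connected intersection is $k$-connected, so we may add the sets one at a time. ∎

Let $\Delta_{n,m}$ be the space of slot matrices with $\mathcal N=[n]$ and all column sums equal to one. It is a finite polyhedron whose cells are products of $n$ simplices on disjoint sets of slots. It is empty if $m<n$, and has dimension $m-n$ otherwise. Normalizing columns in Lemma B.1 shows that it is $(m-n-1)$-connected.

Slot matrices widen a network without changing its function. For $M\in\Delta_{n,m}$, define
$$A^{\rm in}_{jk}=\min\{1,2mM_{jk}\},\qquad A^{\rm out}_{kj}=\frac{(M_{jk}-\frac1{2m})_+}{\sum_{j'}(M_{j'k}-\frac1{2m})_+}.$$
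The denominator is at least $1/(2m)$. If $A^{\rm out}_{kj}>0$, then row $j$ of $A^{\rm in}$ is the $k$th unit vector. Hence $A^{\rm out}\varphi(A^{\rm in}h)=\varphi(h)$.

Given one matrix $M_i$ for each hidden layer, let $U*M$ have weights $A_i^{\rm in}W^{(i)}A^{\rm out}_{i-1}$ and biases $A_i^{\rm in}v^{(i)}$, with identity matrices at the input and output. Then
$$f_{U*M}=f_U.\tag{1}$$
The map $(U,M)\mapsto U*M$ is Lipschitz on bounded sets and does not increase the largest entry in absolute value. It is unchanged if the neurons of $U$ and the columns of $M$ are permuted together.

## C The lower bound in Theorem 1

All cohomology has coefficients in $\mathbb F_p$. A principal $\mathbb Z_p$-cover has characteristic classes $\alpha_k$, pulled back from generators of $H^k(B\mathbb Z_p)$. We take $t=\alpha_2$ to be the first Chern class, mod $p$, of the associated line bundle. Up to units, $\alpha_{2r}=t^r$ and the Bockstein of $\alpha_{2r-1}$ is $t^r$. So $t^r\ne0$ implies $\alpha_k\neq0$ for all $k\le2r$.

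Write $\mathrm{Conf}_p$ for the space of ordered $p$-tuples of distinct points. We use **Cohen's theorem** ([5]; [4, Theorem 6.1]): for $N\ge2$, the class $\alpha_k$ is nonzero on $\mathrm{Conf}_p(\mathbb R^N)/\mathbb Z_p$ whenever $k\le(N-1)(p-1)$.

### C.1 The hard family

Let $E\subset\mathcal U_n(1)$ consist of the weights with zero biases such that:

- row $k$ of $W^{(1)}$ is $(k/n)e_1$;
- for $2\le i<L$, the first $p$ rows of $W^{(i)}$ are distinct points of $(\frac12,1)^n$, and each row $k>p$ is $\frac{k}{2n}(1,\dots,1)$;
- $W^{(L)}=(1,\dots,1)$.

All these weights are generic. The group $\Gamma=\mathbb Z_p^{L-2}$ acts on $E$ by cyclically permuting the first $p$ neurons in each of the layers $2,\dots,L-1$. The action is free, since the rows in the lowest permuted layer are distinct.

Let $B_i$ be the manifold of choices of $W^{(2)},\dots,W^{(i)}$ modulo the corresponding factors of $\Gamma$. Thus $B_1$ is a point and $B_{L-1}=E/\Gamma$. Omitting the quotient by the last factor gives a $\mathbb Z_p$-cover of $B_i$. We give $B_1$ the trivial cover.

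Let $V_i\to B_i$ be the rank-$n$ bundle associated with this cover by cyclically permuting the first $p$ coordinates. Identifying $(\frac12,1)$ with $\mathbb R$, we have
$$B_{i+1}=\mathrm{Conf}_p(V_i)/\mathbb Z_p,$$
where configurations are taken in each fiber.

### C.2 Accumulation through depth

Put $\kappa=(p-1)/2$. Let $u$ and $t$ be the degree-two classes of $B_i$ and $B_{i+1}$, respectively.

**Lemma C.1.** *Suppose that $u^{(p-1)j}\neq0$ and $(j\bmod p)\le(p+1)/2$. Then $t^r\ne0$ for $r=(p-1)j+\kappa(n-1)$.*

*Proof.* Choose a bundle $Q$ of rank $q$ with $V_i\oplus Q\cong B_i\times\mathbb R^N$, where $N=n+q$. Put
$$Y=B_i\times\big(\mathrm{Conf}_p(\mathbb R^N)/\mathbb Z_p\big),$$
and write $t$ also for the degree-two class of the second factor.

Each point of a configuration has a $V_i$-component and a $Q$-component. Let $Y_1$ be the set where the $V_i$-components are pairwise distinct. Let $Y_2$ be the set where the $Q$-components are not all equal. These two open sets cover $Y$.

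Suppose that $t^r=0$ on $B_{i+1}$. Then $t^r=0$ on $Y_1$, whose cover is pulled back from $B_{i+1}$. Let $\mathcal W$ be the bundle on $Y$ associated with the sum-zero vectors in $\mathbb R^p$. Subtracting the mean from the $Q$-components gives a section of $Q\otimes\mathcal W$ with no zero on $Y_2$. So the Euler class $e$ of this bundle vanishes on $Y_2$. It follows that
$$t^re=0\quad\text{on }Y.\tag{2}$$

We now compute $e$. We have $\mathcal W=\lambda\oplus\dots\oplus\lambda^\kappa$, where $\lambda$ is the complex line bundle with class $t$. Hence $Q\otimes\mathcal W=\bigoplus_{a=1}^\kappa Q_{\mathbb C}\otimes\lambda^a$. The complexification of $V_i$ has total Chern class
$$\prod_{b\in\mathbb F_p}(1+bu)=1-y,\qquad y=u^{p-1}.$$
So $Q_{\mathbb C}$ has total Chern class $\sum_ly^l$, and in particular $y^l=0$ when $(p-1)l>q$. Since $a^{p-1}=1$ in $\mathbb F_p$, up to a unit
$$e=\Big(\sum_ly^l\,t^{q-(p-1)l}\Big)^{\kappa}=\sum_l\gamma_l\,y^l\,t^{\kappa q-(p-1)l},$$
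where
$$\sum_l\gamma_l\xi^l=(1-\xi)^{-\kappa}=\frac{(1-\xi)^{(p+1)/2}}{1-\xi^p}\quad\text{in }\mathbb F_p[[\xi]].$$
Thus $\gamma_j=\pm\binom{(p+1)/2}{j\bmod p}\neq0$.

The $j$th term of $t^re$ is therefore a nonzero multiple of $y^j\times t^{\kappa(N-1)}$. The first factor is nonzero by assumption and the second by Cohen's theorem. All other terms have different bidegrees. By the Künneth theorem $t^re\ne0$, contradicting (2). ∎

**Lemma C.2.** *On $B_i$ we have $\alpha_k\ne0$ for all $k\le(i-1)p(p-1)$.*

*Proof.* Let $j_i=\lceil(i-1)p/2\rceil$. Then $j_i\bmod p$ is $0$ or $(p+1)/2$, and
$$j_{i+1}-j_i\le(p+1)/2\le(n-1)/2.$$
Starting from $j_1=0$, Lemma C.1 shows inductively that the degree-two class of $B_i$ has a nonzero $(p-1)j_i$-th power. This power has degree at least $(i-1)p(p-1)$. ∎

Over a field, a nonzero cohomology class is nonzero on some cycle. Hence there is a compact $\Gamma$-invariant polyhedron $E_0\subset E$ such that $\alpha_k\neq0$ on $E_0/\Gamma$ for all $k\le D_*$.

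### C.3 From accurate outputs to slot matrices

**Lemma C.3.** *For each $m$ and $R'$ there is an $\varepsilon_0>0$ with the following property. Let $Y$ be a finite complex, and let $\beta:Y\to E_0/\Gamma$ be continuous with $\beta^*\alpha_k\ne0$ for some $k>m-n$. Then every continuous $\Phi:Y\to\mathcal U_m(R')$ satisfies $\|f_{\Phi(y)}-f_{\beta(y)}\|\ge\varepsilon_0$ for some $y$.*

*Proof.* By Lemma A.2 and compactness, there is a $\delta>0$ such that the classes in the last hidden layer of each $U\in E_0$ are at least $2\delta$ apart. Take $\varepsilon_0$ from Lemma A.3, and suppose that the error is less than $\varepsilon_0$ everywhere.

A point of the pulled-back cover over $y$ orders the target's last hidden classes as $c_1,\dots,c_n$. Let $c_1',\dots,c_m'$ be the last hidden classes of $\Phi(y)$, and put
$$M_{jl}=\big(\delta-\operatorname{dist}(c_j',c_l)\big)_+.$$
Each row has at most one nonzero entry, and each column is nonzero by Lemma A.3. Normalizing columns gives a continuous map from the cover to $\Delta_{n,m}$.

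This map is equivariant for the action of $\mathbb Z_p$ on the first $p$ columns. That action permutes the cells of $\Delta_{n,m}$ freely. So $\beta^*\alpha_k$ is pulled back from $\Delta_{n,m}/\mathbb Z_p$, a complex of dimension less than $k$. It therefore vanishes, a contradiction. ∎

Take $Y=E_0/\Gamma$, $\beta=\mathrm{id}$ and $k=D_*$. Composing any reconstruction map with $y\mapsto f_y$ shows that no width $m<n+D_*$ solves reconstruction of $\mathcal F(1)$. ∎

## D The upper bound in Theorem 1

It suffices to solve reconstruction of $\mathcal F=\mathcal F(R)$ at width $m=\nu n+P$, since every task factors through it. The set $\mathcal F$ is a Lipschitz image of a $P$-dimensional cube. Covering dimension is at most Hausdorff dimension [12, Chapter VII], so $\dim\mathcal F\le P$.

Neurons can merge or disappear as the target varies. We first assign slots in a way that tolerates this, and then fit the weights.

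### D.1 Assigning slots

Let $A_i(g)=\{(h_c,\theta):c\in S_i(g),\ \theta\in\Theta\}$, a set of at most $\nu n$ pairs. Give pairs the pseudometric $\min_\pm\|h\pm h'\|+|\theta-\theta'|$. Fix $\delta>0$, and let the label set $\mathcal N$ be a finite $\delta$-net of all pairs that occur. Say that a slot matrix **$\eta$-covers** a set if each point of the set is within $\eta$ of a held label.

For each $g\in\mathcal F$ there is an $r(g)>0$ such that, for all $g'\in\mathcal F$ and all $i$,
$$\|g'-g\|<r(g)\implies\text{each point of }A_i(g)\text{ is within }\delta\text{ of }A_i(g').\tag{3}$$
Indeed, apply Lemma A.3 to the reduced network of $g'$. Use a tolerance smaller than $\delta$ and smaller than the distance from every essential class of $g$ to the constant classes.

Put $r_P=\delta$. By the Lebesgue number lemma, choose successively $0<r_{k-1}\le r_k$ so that every ball of radius $2r_{k-1}$ in $\mathcal F$ lies in a ball of the form $B(g,\min\{r(g),r_k\})$. Take a finite open cover of $\mathcal F$ by sets of diameter less than $r_0/2$ whose nerve has dimension at most $P$. For each vertex $v$ of the nerve, pick a point $g_v$ in the corresponding set.

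For each $k$-simplex $\tau$ with $k\ge1$, we choose $g_\tau$ so that
$$\|g_{\tau'}-g_\tau\|<\min\{r(g_\tau),r_k\}\quad\text{for all proper faces }\tau'\text{ of }\tau.\tag{4}$$
This is possible by induction on $k$. Each $g_{\tau'}$ is within $r_{k-1}$ of a vertex value of $\tau$, and these values are within $r_0$ of each other. So all the $g_{\tau'}$ lie in one ball of radius $2r_{k-1}$.

Fix a hidden layer $i$. We construct a continuous slot matrix on the nerve that $6^k\delta$-covers $A_i(g_\tau)$ on each $k$-simplex $\tau$. At a vertex, hold a nearest label for each point of $A_i(g_v)$.

Now let $\tau$ have dimension $k\ge1$. By (3) and (4), the matrix on $\partial\tau$ already $\eta'$-covers $A_i(g_\tau)$, where $\eta'=(6^{k-1}+1)\delta$. Choose a maximal subset of $A_i(g_\tau)$ with pairwise distances greater than $2\eta'$. The labels within $\eta'$ of its points form at most $\nu n$ disjoint nonempty groups. Everywhere on $\partial\tau$, a label from each group is held.

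Since $m-\nu n-1\ge k-1$, Lemma B.1 extends the matrix over $\tau$ while preserving this property. By maximality, the extension $3\eta'$-covers $A_i(g_\tau)$, and $3\eta'\le6^k\delta$.

Pull these matrices back to $\mathcal F$ by a partition of unity, and put $\eta=6^P\delta$. We obtain continuous matrices $M_i(g)$. For each $g$ there is a $g'$, namely $g_\tau$ for the simplex carrying the image of $g$, such that
$$\|g-g'\|<\eta\quad\text{and}\quad M_i(g)\text{ $\eta$-covers }A_i(g')\text{ for all }i.\tag{5}$$
The same $g'$ and the same entries witness (5) on a neighborhood of $g$. By compactness, the witnessing entries can be taken larger than a fixed $\lambda>0$. After replacing $M_i$ by $\min\{1,M_i/\lambda\}$ entrywise, they equal one.

### D.2 Fitting weights

Give slot $j$ of layer $i$ the desired preactivation
$$y_j=\sum_{(h,\theta)\in\mathcal N}M_i(g)_{j,(h,\theta)}\,(h+\theta),$$
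and give the output unit the desired value $g$. Put $R'=2nR_1+\pi$. Working upward through the layers, choose the incoming weights and bias of each unit to minimize
$$\|w\cdot a+b-y_j\|^2+\eta^2|(w,b)|^2$$
over entries in $[-R',R']$. Here $a$ is the vector of activations of the previous layer, or $x$ in the first layer. The minimizer is unique by strict convexity, and hence continuous in $g$.

Fix $g$ and $g'$ as in (5), and assume $\eta<1$. A witnessing slot has a desired preactivation within $\eta$ of some $\pm h_c+\theta$ with $(h_c,\theta)\in A_i(g')$. Let $e_i$ be the largest distance in layer $i$ between such a function and the actual preactivation of its slot, and put $e_0=0$.

The function $\pm h_c+\theta$ has an exact expansion in the previous layer of the reduced network of $g'$. Since $\varphi$ is 1-Lipschitz, each term $\varphi(h_{c'}+\theta')$ of this expansion is supplied by a witnessing slot, up to sign and an error $e_{i-1}$. Substituting those slots gives a feasible $(w,b)$ with residual at most $\eta+\nu nR_1e_{i-1}$. Comparing the minimizer with this choice gives
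$$e_i\le C(\eta+e_{i-1}),$$
with $C$ independent of $\delta$ and $g$. The same estimate applies to the output unit. The output error is therefore $O(\eta)$ uniformly in $g$, and it tends to zero with $\delta$. ∎

## E Proof of Theorem 2

Restrict all functions to the first coordinate axis. We use the following targets $g_W\in\mathcal F(1)$. The first two layers are as in $E$, so that
$$g^{(1)}_l=\omega_lx,\quad\omega_l=l/n,\qquad g^{(2)}_k=\sum_lW_{kl}\tanh g^{(1)}_l.$$
Each later layer has one active unit: $g^{(3)}=\sum_k\tanh g^{(2)}_k$, then $g^{(i+1)}=\tanh g^{(i)}$, and finally $g_W=g^{(L)}$.

The target depends only on the $\mathbb Z_p$-orbit of $W$. By Cohen's theorem, there is a compact invariant polyhedron $E_1$ of such matrices with $\alpha_{(n-1)(p-1)}\neq0$ on $E_1/\mathbb Z_p$. Choose $\delta>0$ so that the rows of each $W\in E_1$ are at least $2\delta$ apart up to sign.

### E.1 Matching neurons

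Consider $U\in\mathcal U_m$. Write its first-layer neurons as $w_ax+b_a$ and its second-layer weights as $c_{ja}$. Fix $2m+1$ distinct radii in $(0,\frac1{2n})$. A radius $r$ is **clean** if no point $\pm(w_a,b_a)$ is at distance exactly $r$ from any $(\omega_l,0)$. Define $\mu_j^r\in\mathbb R^n$ by
$$(\mu_j^r)_l=\sum_a\operatorname{sign}(w_a)\,c_{ja},$$
where the sum is over those $a$ for which one of $\pm(w_a,b_a)$ is within $r$ of $(\omega_l,0)$.

Say that slot $j$ **matches** row $k$ of $W$ if $\min_\pm|\mu^r_j\pm W_k|<\delta$ for at least $m+1$ clean radii. This condition is open in $(U,W)$. Two sets of $m+1$ radii intersect, so a slot matches at most one row.

**Lemma E.1.** *There is an $\varepsilon>0$ such that, for all $U\in\mathcal U_m$ and $W\in E_1$ with $\|f_U-g_W\|_\infty<\varepsilon$, every row of $W$ is matched.*

This lemma implies Theorem 2. Suppose that a continuous $\Phi$ has error less than $\varepsilon$ everywhere. Let $M_{jk}(W)$ be the distance from $(\Phi(g_W),W)$ to the closed set where $j$ does not match $k$. Normalizing columns gives a $\mathbb Z_p$-equivariant map $E_1\to\Delta_{n,m}$. As in Lemma C.3, this forces $m-n\ge(n-1)(p-1)$.

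### E.2 Proof of Lemma E.1

**Step 1: pass to transseries.** We use the following properties of the field $\mathbb T$ of logarithmic-exponential series [9].

- It is an elementary extension of the real exponential field.
- Its elements are formal series of monomials with real coefficients, with the arithmetic of Hahn series. Their supports are countable (see [1]).
- Write $h=h_\succ+h_0+h_\prec$ for the purely infinite, constant and infinitesimal parts. Then $e^h=e^{h_\succ}e^{h_0}\sum_qh_\prec^q/q!$, and $e^{h_\succ}$ is a monomial.

The negation of the lemma is a first-order statement with real parameters. If it holds in $\mathbb R$, it holds in $\mathbb T$ with $\varepsilon$ infinitesimal. We obtain weights $U,W$ over $\mathbb T$ with infinitesimal error and an unmatched row. Let $W^0\in E_1$ be the constant part of $W$. From now on, target neurons refer to $W^0$.

Let $C$ be a countable elementary substructure of the real exponential field that contains the entries of $W^0$ and all coefficients of $U$. Fix a real number $x\in(-1,1)\setminus C$, and evaluate all neurons at $x$. Define subfields of $\mathbb R$ by
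$$\mathbb K_{-1}=C,\qquad\mathbb K_0=C(x),\qquad\mathbb K_i=\mathbb K_{i-1}(\exp\mathbb K_{i-1}).$$

**Step 2: independence at each depth.** By o-minimality [23], a $C$-definable function is differentiable near $x$, and vanishes near $x$ if it vanishes at $x$. Hence $F(x)\mapsto F'(x)$, for $C$-definable $F$, defines a derivation on a field containing all the $\mathbb K_i$. Its field of constants is $C$.

Let $i\ge1$, and let $y_1,\dots,y_N\in\mathbb K_{i-1}$ be $\mathbb Q$-independent modulo $\mathbb K_{i-2}$. We claim that the $e^{y_a}$ are algebraically independent over $\mathbb K_{i-1}$. The $y_a$ and the coefficients of any proposed relation lie in a field $C(x,e^{u_1},\dots,e^{u_r})$ with $u_b\in\mathbb K_{i-2}$. By enlarging the list, we may assume that this field contains the $u_b$. By passing to an integer basis, we may assume that they are independent modulo $C$. Ax's theorem applied to $(u,y)$ then shows that the $r+N+1$ numbers $x,e^u,e^y$ are algebraically independent over $C$. This proves the claim.

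We obtain the following consequence.

**(∗)** *Let $h_k\in\mathbb K_{i-1}\setminus\mathbb K_{i-2}$ be distinct up to sign, and let $Q_k$ be polynomials over $\mathbb K_{i-1}$. If $\sum_kQ_k(\tanh h_k)$ lies in the ring $\mathbb K_{i-1}[\exp\mathbb K_{i-1}]$, then every $Q_k$ is constant.*

Indeed, write all the arguments and exponents as $\alpha\cdot y+c$, with $y$ as above, $\alpha\in\mathbb Z^N$ and $c\in\mathbb K_{i-2}$. By the claim, the identity remains true with $y$ a free variable. The pole fact then applies.

Starting from $\omega_lx\notin C$, upward induction with (∗) shows that the active target neurons in layer $i$ lie in $\mathbb K_{i-1}\setminus\mathbb K_{i-2}$ and are distinct up to sign.

**Step 3: descend to the second layer.** Suppose that $h\in\mathbb T$ has all its coefficients in $\mathbb K_{i-1}$.

- If $h$ is finite, Taylor expansion shows that the coefficients of $\tanh h$ lie in $\mathbb K_{i-1}[\tanh h_0]$.
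- If $h$ is infinite, expansion in $e^{-2|h|}$ shows that they lie in $\mathbb K_{i-1}[e^{\pm h_0}]$.

By induction, the neurons in layer $i$ of $U$ have coefficients in $\mathbb K_{i-1}$. Moreover, every coefficient of a unit in layer $i+1$ is a sum of polynomials in $\tanh h_0$, over the finite neurons $h$ of layer $i$, plus an element of $\mathbb K_{i-1}[\exp\mathbb K_{i-1}]$. Terms with $h_0\in\mathbb K_{i-2}$ can be absorbed into the latter.

Suppose that $i\ge2$ and that some unit in layer $i+1$ has constant coefficient $\pm g^{(i+1)}$. By (∗), each active target neuron of layer $i$ equals $\pm h_0$ for a finite neuron $h$ in layer $i$ of $U$. The output of $U$ has constant coefficient $g^{(L)}$, so we can descend. For each $k$, we obtain a second-layer slot $j$ and a sign $\epsilon$ such that
$$v^{(2)}_j+\sum_ac_{ja}\tanh(w_ax+b_a)=\epsilon\sum_lW^0_{kl}\tanh(\omega_lx)+\text{an infinitesimal}.\tag{6}$$

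**Step 4: read off the weights.** Flip the signs of first-layer neurons and their outgoing weights so that all $w_a\ge0$. This does not change $\mu_j^r$. Since $x\notin C$, the series $w_ax+b_a$ is finite only if both $w_a$ and $b_a$ are finite.

Group the finite neurons with non-infinitesimal $w_a$ by their constant parts $(w,b)$. Every other neuron contributes to (6) only coefficients in $\mathbb K_0[\exp\mathbb K_0]$. The contribution of a group $G$ is
$$\sum_{q\ge0}\frac{\tanh^{(q)}(wx+b)}{q!}\sum_{a\in G}c_{ja}\big((w_a-w)x+b_a-b\big)^q.$$
Only finitely many $q$ contribute to any one monomial. The derivative $\tanh^{(q)}$ is a polynomial of degree $q+1$ in $\tanh$, so these polynomials are linearly independent modulo constants.

Apply (∗) with $i=1$ to the constant coefficient of (6) and to the coefficient of each infinite monomial, and compare the terms with $q=0$. There must be a group at each $(\omega_l,0)$, and for it $\sum_{a\in G}c_{ja}$ differs infinitesimally from $\epsilon W^0_{kl}$. For every other group, this sum is infinitesimal.

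There are at most $m$ groups, and the constant part of each lies on at most one of the chosen circles. So at least $m+1$ radii are clean and split no group. For these radii, $\mu_j^r$ differs infinitesimally from $\epsilon W_k$. Thus every row $k$ is matched, a contradiction. ∎

## F Proofs for Section 3

### F.1 Proof of Theorem 3

**The operator.** Triangulate $E_0/\Gamma$ and let $Z$ be its $D$-skeleton. Restriction to a $k$-skeleton is injective on $H^k$. So $\alpha_k\ne0$ on the $k$-skeleton $Z_k$ for each $k\le D$.

By Lemma A.2, the given open set contains a closed ball $K$ in general position on which $U\mapsto f_U$ is injective. Since $2D+1\le P$, we may embed $Z$ piecewise linearly in the interior of $K$. Choose a compact polyhedral neighborhood $N\subset K$ of $Z$ with a piecewise linear retraction $\psi:N\to Z$. Choose Lipschitz cutoffs $\chi,\chi':K\to[0,1]$ supported in the interior of $N$, with $\chi=1$ near $Z$ and $\chi'=1$ on the support of $\chi$.

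For $z\in Z$, let $G_z$ be the function realized by $z$ as a point of $E_0/\Gamma$. Define the Lipschitz task
$$g(U)=\chi(U)\,G_{\psi(U)}\in\mathcal F(1),$$
extended by zero outside $N$. By Tietze's theorem and projection onto $K$, the inverse map $f_U\mapsto U$ extends to a continuous map $\iota:C(X)\to K$. Put $T=g\circ\iota$.

**Lower bounds.** Let $s<D$, and let $\Phi:K\to\mathcal U_{n+s}(R)$ be continuous. Write $e(U)=\|f_{\Phi(U)}-g(U)\|$. For $y$ in a small ball $Y$ about the origin, $\chi=1$ on $Z+y$, and $z\mapsto\psi(z+y)$ is homotopic to the identity of $Z$. By Lemma C.3, for each $y\in Y$ there is a $z\in Z_{s+1}$ with $e(z+y)\ge\varepsilon_0$. In particular, width $n+s$ does not solve the task.

If $\Phi$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, then $e$ is $C\Lambda$-Lipschitz. Put $\delta=\varepsilon_0/(2C\Lambda)$ and $H=\{U:e(U)\ge\varepsilon_0/2\}$. Cover $Z_{s+1}$ by $O(\delta^{-(s+1)})$ balls of radius $\delta$ with centers $z_a\in Z_{s+1}$. Then
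$$Y\subset\bigcup_a(H-z_a).$$
Hence $H$ has volume $\Omega(\delta^{s+1})$, and $\mathcal E(s,\Lambda)=\Omega(\Lambda^{-(s+1)})$.

For the statement about unbounded weights, build $Z$ from $E_1/\mathbb Z_p$ instead, take $y=0$, and use Lemma E.1.

**Upper bounds.** Let $\tilde Z\subset E_0$ be the preimage of $Z$. Pull back this $\Gamma$-cover to obtain $\tilde N\to N$ and an equivariant map $\tilde\psi:\tilde N\to\tilde Z$.

The polyhedron $\Delta_{n,n+s}^{L-1}$ is $(s-1)$-connected. So the $s$-skeleton of any finite free $\Gamma$-complex has an equivariant piecewise linear map $M$ into it, obtained by extending over one simplex in each orbit at a time.

If $s\ge D$, define $M$ on all of $\tilde Z$. The map $\tilde\psi*(M\circ\tilde\psi)$ is invariant, so it descends to a map $\Psi:N\to\mathcal U_{n+s}(1)$. It is Lipschitz on each simplex, and by (1) it realizes $G_{\psi(U)}$. Multiply its output layer by $\chi$, multiply all its weights by $\chi'$, and extend by zero. Since $K$ is convex, this is a Lipschitz editor, and it is exact.

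If $s<D$, define $M$ on the $s$-skeleton of a lifted triangulation of $\tilde N$. In the barycentric subdivision, write a point as $\sum_k\lambda_kv_k$, where $v_k$ is the barycenter of a $k$-face. Put
$$\tau=\lambda_0+\dots+\lambda_s,\qquad r=\tau^{-1}\sum_{k\le s}\lambda_kv_k.$$
Where $\tau>0$, the map $r$ is equivariant and takes values in the $s$-skeleton. Where $\tau\ge\delta$, it is $O(1/\delta)$-Lipschitz on each simplex.

Use $\Psi=\tilde\psi*(M\circ r)$, with all weights multiplied by a linear ramp in $\tau$ that is zero for $\tau\le\delta$ and one for $\tau\ge2\delta$. Apply $\chi$ and $\chi'$ as before. The resulting editor is $O(1/\delta)$-Lipschitz and has bounded error. It is exact outside $\{\tau<2\delta\}$, which has volume $O(\delta^{s+1})$. Taking $\delta$ of order $1/\Lambda$ completes the proof. ∎

### F.2 Proof of Proposition 4

**Lower bound.** Use the weights in $E$ for which $W^{(L-1)}$ is a fixed matrix with constant rows. These targets are parameterized by $B_{L-2}$. By Lemma C.2, we may restrict to a compact polyhedron on which $\alpha_j\ne0$, where $j=(L-3)p(p-1)$.

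If an ensemble realizes such a target exactly, some member contains a class of its layer $L-1$. The expansion of that class involves all $n$ classes of the target's layer $L-2$, so the member contains all of them. By the compactness argument of Lemma A.3, every sufficiently accurate ensemble with bounded weights has a member whose layer $L-2$ approximates all $n$ of these classes. We take the tolerance smaller than half their separation.

This member has exactly $n$ slots, so it numbers the target neurons. The $\mathbb Z_p$-cover is therefore trivial on the open set where a given member has this property. With $k$ members, a partition of unity gives an equivariant map to the $k$-fold join of $\mathbb Z_p$, which has dimension $k-1$. Hence $k-1\ge j$.

**Upper bound.** Let $k=P+1$. Since $\dim\mathcal F(R)\le P$, this set has a finite open cover by sets of diameter less than $\varepsilon$ that splits into $k$ families of pairwise disjoint sets [16]. Choose a subordinate partition of unity $\lambda_O$, and weights $U_O\in\mathcal U_n(R)$ realizing a point of each set $O$.

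On a set $O$ in family $a$, let member $a$ use $U_O$ with its hidden layers multiplied by $\min\{1,2k\lambda_O\}$ and its output layer multiplied by
$$k\,\frac{(\lambda_O-\frac1{2k})_+}{\sum_{O'}(\lambda_{O'}-\frac1{2k})_+}.$$
Outside the sets of its family, the member is zero. These weights are continuous and bounded by $kR$. The ensemble average is a convex combination of functions within $\varepsilon$ of the target. ∎

### F.3 Proof of Proposition 5

For the upper bound, take the solution from Theorem 1, which depends only on $f_U$. Repeat each hidden neuron $n$ times and divide its outgoing weights by $n$. The resulting map is equivariant.

For the lower bound, consider the inputs fixed by all permutations of the last hidden layer. They form a copy of the weight space with a single neuron in that layer, which has dimension greater than $(L-3)n^2$. Lemma A.2 applies to this space. We can therefore construct $T$ there as in Appendix F.1, with
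$$D=\min\{D_*,\lfloor(L-3)n^2/2\rfloor\}.$$
On these inputs, equivariance forces the output neuron $(j,a)$ of the last hidden layer to be independent of $j$. The slot matrix in Lemma C.3 can then be built from the $k$ neurons $(1,a)$ alone. Hence $k\ge n+D$. ∎
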